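# Linear 2SLS under Vector Monotonicity: A Sharp Limit on the Number of Affiliated Instruments

Claude

*Autonomous unpublished manuscript*

Last updated: January 2027

**Contents**

A. Linear 2SLS without separable compliance
B. Results on the sign and size of the weights
C. Examples
D. Proofs

## A Linear 2SLS without separable compliance

Suppose that three binary instruments are equally likely to take each of the values 000, 100, 010, 110 and 111, and that units are treated exactly when $Z_1=1$ or $Z_2=1$. No instrument discourages treatment, and all are positively correlated with one another and with treatment. Yet the linear first stage is

$$\tfrac14+\tfrac12Z_1+\tfrac12Z_2-\tfrac14Z_3,$$

so two-stage least squares (2SLS) puts negative weight on the Wald ratio for $Z_3$. In a population with several compliance groups, can such coefficients turn into a negative weight on some group's treatment effect?

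For affiliated instruments we answer this exactly. Count each binary instrument once, and each instrument with three or more values twice. If the total is at most four, no group receives negative weight, whatever selection behavior occurs under vector monotonicity (VM). If the total is five or more, linear 2SLS can be negative even though treatment helps everyone.

### A.1 Earlier work

Goff (2019) gives two sets of conditions for linear 2SLS with binary instruments to be a convex combination of local average treatment effects (LATEs) under VM. His Theorem SM1 assumes $C(D,Z_j)\ge0$ and *separable compliance*, meaning that no unit responds to more than one instrument. This excludes anyone who needs two encouragements, or who would accept either of two. His Theorem SM2 assumes instead that the instruments are *unentangled*, the leading case being independence. Section C.4 shows that this second condition does not suffice in general.

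Other guarantees concern a saturated first stage. Mogstad, Torgovitsky and Walters (2021) characterize the signs of its weights, and show that nonnegative covariance is enough with two binary instruments. Yu (2026) shows that association is enough with any number. The latter argument uses the monotonicity of the propensity score, which its linear approximation need not inherit.

The closest result for a linear first stage is due to Chow and Kasahara (2026). They show that under positive regression dependence each single-instrument Wald ratio has nonnegative weights. This gives a guarantee for 2SLS when no first-stage coefficient is negative. Theorem 1 below places no condition on the first-stage coefficients, and allows every compliance group consistent with VM.

### A.2 Setup

Instrument $Z_j$ takes values in $\{0,\dots,m_j-1\}$, where $m_j\ge2$ and $j=1,\dots,J$. Let $\mathcal Z$ be the product of these sets. A function on $\mathcal Z$ is *increasing* if it is weakly increasing in each coordinate, and *additive* if it has the form $\sum_ja_j(z_j)$. We identify a function $f$ with the random variable $f(Z_i)$, and write $C$ and $V$ for covariance and variance. Treatment $D_i=D_i(Z_i)$ is binary, and $Y_i=Y_i(D_i)$ with integrable potential outcomes.

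**Assumption 1 (valid instruments).** *$(Y_i(0),Y_i(1),D_i(\cdot))$ is independent of $Z_i$.*

**Assumption 2 (vector monotonicity).** *With probability one, $D_i(\cdot)$ is increasing on $\mathcal Z$.*

As in Goff (2024), we code the instruments by the indicators $T_{jx}=\mathbb 1(Z_j\ge x)$ for $1\le x<m_j$. Linear 2SLS uses these indicators and a constant, without interactions. With binary instruments it is the estimator of Theorems SM1 and SM2.

Let $\Pi$ be least squares projection onto the additive functions, and let $P(z)=E[D_i(z)]$. The first stage is $h=\Pi P$, and $\rho_{2sls}=C(Y_i,h)/C(D_i,h)$. We maintain the usual rank conditions: the indicators have a nonsingular covariance matrix, and $V(h)>0$.

A compliance group $g$ consists of the units sharing a selection function $D_g$. Let $p_g$ be its share and $\Delta_g$ its average treatment effect. Substituting $Y_i=Y_i(0)+D_i(Y_i(1)-Y_i(0))$ and using Assumption 1 gives the decomposition in Goff (2019, Section C.5):

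$$\rho_{2sls}=\sum_gw_g\Delta_g,\qquad w_g=\frac{p_g\,C(D_g,h)}{V(h)},\qquad \sum_gw_g=1.\tag{1}$$

## B Results on the sign and size of the weights

Our only further assumption concerns the observable distribution $\mu(z)=\Pr(Z_i=z)$.

**Assumption 3 (affiliated instruments).** *For all $z,z'\in\mathcal Z$, $\ \mu(z\vee z')\,\mu(z\wedge z')\ge\mu(z)\,\mu(z')$.*

Here $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. The condition is also called MTP$_2$ (Karlin and Rinott 1980; Milgrom and Weber 1982). It holds for independent instruments, for two binary instruments with nonnegative covariance, and for conditionally independent signals of a scalar factor with increasing likelihood ratios. Full support is not required.

Define the count

$$K=\sum_{j=1}^J\min\{m_j-1,\,2\},$$

and let $e_j$ be the $j$th unit vector.

**Theorem 1 (2SLS with affiliated instruments).** *Fix $m_1,\dots,m_J$.*

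*(a) Suppose $K\le4$. Under Assumptions 1–3, $w_g\ge0$ for every group $g$. Moreover, there are random points $W_{jx}\in\mathcal Z$, independent of the unit and with $j$th coordinate $x-1$, such that*

$$\rho_{2sls}=\sum_{j,x}\omega_{jx}\,E[Y_i(1)-Y_i(0)\mid \mathcal C_{jx}],\qquad 
\omega_{jx}=\frac{\Pr(\mathcal C_{jx})\,C(D_i,T_{jx})}{\sum_{k,y}\Pr(\mathcal C_{ky})\,C(D_i,T_{ky})}\ge0,\tag{2}$$

*where $\mathcal C_{jx}$ is the event $D_i(W_{jx}+e_j)>D_i(W_{jx})$, and terms with zero weight are omitted.*

*(b) Suppose $K\ge5$. There is a population satisfying Assumptions 1–3, with $\mu>0$ on all of $\mathcal Z$, in which $Y_i(1)>Y_i(0)$ for every unit and $\rho_{2sls}<0$.*

*Proof.* See Section D.2. □

| Number of instruments | Affiliation guarantees nonnegative weights |
|---|---|
| 1 or 2 | always, with any numbers of values |
| 3 | if and only if at least two are binary |
| 4 | if and only if all are binary |
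| 5 or more | for no choice of $m_1,\dots,m_J$ |

Table 1: The cases of Theorem 1.

*Discussion:* Equation (2) has the form of Theorem SM1, with one LATE per indicator, weighted by its complier share times its covariance with treatment. Without separable compliance, whether a unit responds to one instrument depends on where the others are held, and $W_{jx}$ supplies those values. Its distribution can be computed from that of $(D_i,Z_i)$, but need not match the observed distribution of the other instruments.

Affiliation cannot be weakened to the dependence conditions of Yu or of Chow and Kasahara. Section C.3 gives three associated binary instruments for which the negative weight is arbitrarily large.

Part (a) rests on a correlation inequality. The FKG inequality (Fortuin, Kasteleyn and Ginibre 1971) says that increasing functions of affiliated variables have nonnegative covariance. When $K\le4$, so do their additive approximations.

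**Proposition 1.** *If $K\le4$ and Assumption 3 holds, then $C(\Pi f,\Pi g)\ge0$ for all increasing $f$ and $g$.*

*Proof.* See Section D.1. □

The count only needs to hold within independent blocks, and the result can be combined with separable compliance.

**Corollary to Theorem 1.** *Let Assumptions 1 and 2 hold, with $J$ arbitrary. Suppose the instruments split into mutually independent blocks, each of one of two kinds:*

*(i) the block is affiliated and its own count is at most four;*

*(ii) its instruments are binary with $C(D_i,Z_j)\ge0$, and no unit's selection function depends on more than one of them.*

*Then $w_g\ge0$ for every $g$.*

*Proof.* See Section D.3. □

A single block of kind (ii) is the setting of Theorem SM1. Blocks of size one give the nonnegative weights of Theorem SM2 for independent instruments.

When $K\ge5$, a given application may still have nonnegative weights. The next result gives a check for this, and a bound when the check fails. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of the correlation matrix of the $T_{jx}$.

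**Theorem 2 (any number of instruments).** *Under Assumptions 1–3:*

*(a) If all negative first-stage slopes belong to the indicators of a single instrument, then $w_g\ge0$ for every $g$. This fails if two such instruments are allowed.*

*(b) The total negative weight satisfies*

$$\sum_g\max\{-w_g,0\}\le\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}.$$

*For every $\kappa>1$, the right side is the supremum over all $J$ and all populations with binary instruments that satisfy Assumptions 1–3 and have this value of $\kappa$.*

*Proof.* See Section D.4. □

*Discussion:* Both parts involve only observable quantities. For instance, $\kappa\le2$ limits the total negative weight to 0.031, and $\kappa\le4$ limits it to $1/8$. No bound holds uniformly over affiliated instruments: in Section C.5 the negative weight grows like $\sqrt J$.

## C Examples

### C.1 A negative weight with five indicators

Let $T_1,\dots,T_5$ be binary, and write $A=T_1+T_2$ and $B=T_3+T_4+T_5$. Give probability $2^A/37$ to each of the eleven points at which $B=0$ or $A=2$. The last three encouragements are thus offered only to units who have the first two.¹ The support contains $00000,10000,11000,\dots,11111$, so the covariance matrix is nonsingular.

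| $(A,B)$ | (0,0) | (1,0) | (2,0) | (2,1) | (2,2) | (2,3) |
|---|---|---|---|---|---|---|
| $37\times$ probability | 1 | 4 | 4 | 12 | 12 | 4 |
| eager group, $f=\max\{T_1,T_2\}$ | 0 | 1 | 1 | 1 | 1 | 1 |
| reluctant group, $g=T_1T_2T_3T_4T_5$ | 0 | 0 | 0 | 0 | 0 | 1 |

Table 2: The distribution of $(A,B)$ and two selection functions.

From Table 2,

$$37^2\,V\!\begin{pmatrix}A\\B\end{pmatrix}=\begin{pmatrix}260&288\\288&1248\end{pmatrix},\quad
37^2\begin{pmatrix}C(f,A)\\C(f,B)\end{pmatrix}=\begin{pmatrix}68\\48\end{pmatrix},\quad
37^2\begin{pmatrix}C(g,A)\\C(g,B)\end{pmatrix}=\begin{pmatrix}24\\252\end{pmatrix}.$$

By symmetry, the projections of $f$ and $g$ on the five indicators depend only on $A$ and $B$. Up to constants, they are

$$\Pi f=\frac{10A-B}{34},\qquad \Pi g=\frac{-24A+33B}{136}.$$

Let 1% of units be eager and 99% reluctant. Then, up to a constant,

$$h=\frac{-2336A+3263B}{13600},\qquad\text{so that}\qquad 37^2\,C(f,h)=-\frac{2224}{13600}<0.\tag{3}$$

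The eager group has negative weight, and only $T_1$ and $T_2$ have negative first-stage slopes.

¹ A division between four and five points, with a two-by-three pattern as the obstruction, also occurs for positive definite metric spaces (Leinster 2013; Meckes 2013). We use no result from that literature.

### C.2 Two mirror-image groups

The remaining examples share a calculation. Let $f$ and $g$ be selection functions with $V(\Pi f)=V(\Pi g)$, so that $S=\Pi(f+g)$ and $U=\Pi(f-g)$ are uncorrelated. Suppose that $\tau=\sqrt{V(S)/V(U)}$ lies in $(0,1)$, and give the two groups shares $(1+\tau)/2$ and $(1-\tau)/2$.

Then $h=(S+\tau U)/2$, so $V(h)=\tau^2V(U)/2$ and $C(g,h)=(\tau^2-\tau)V(U)/4$. By (1),

$$w_g=-\frac{(1-\tau)^2}{4\tau}.\tag{4}$$

### C.3 Association is not enough with three binary instruments

Instruments are *associated* if any two increasing functions of them have nonnegative covariance (Esary, Proschan and Walkup 1967). For small $a>0$, put probability $a$ on each of 100 and 011, probability $2a^2$ on each of 110, 101 and 111, and the remainder on 000.

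Every increasing event other than $\emptyset$ and $\mathcal Z$ contains 111 and omits 000. For two such events $E$ and $F$,

$$\begin{aligned}C(\mathbb 1_E,\mathbb 1_F)&=\Pr(E\cap F)\Pr(E^c\cap F^c)-\Pr(E\setminus F)\Pr(F\setminus E)\\&\ge2a^2(1-2a-6a^2)-(a+2a^2)^2,\end{aligned}$$

which is positive for small $a$. The instruments are therefore associated. In particular, they satisfy positive regression dependence, and $C(D_i,Z_j)\ge0$ under VM.

Take $f=Z_1Z_2$ and $g=Z_1Z_3$. On the support, $f-g=Z_2-Z_3$, so $V(U)=4a^2$. By symmetry, $S$ is the projection of $f+g$ on $(Z_1,Z_2+Z_3)$. That vector has covariance matrix $a\,\mathrm{diag}(1,4)+O(a^2)$, and its covariances with $f+g$ are positive and $O(a^2)$. Hence $0<V(S)=O(a^3)$. As $a\to0$ we have $\tau\to0$, and (4) gives $w_g\to-\infty$.

### C.4 Unentangled instruments

Goff calls the instruments unentangled if $(D_i(0,Z_{-j,i}),D_i(1,Z_{-j,i}))$ is independent of $Z_{ji}$ for each $j$. Take four binary instruments with

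$$\mu(z)=\frac1{16}\Big(1+\frac{u(z_1,z_2)\,u(z_3,z_4)}{10}\Big),\qquad u(1,1)=0,\quad u(1,0)=u(0,1)=2,\quad u(0,0)=-4,$$

and the groups $f=Z_1Z_2$ and $g=Z_3Z_4$.

Since $u$ sums to zero, each of $(Z_1,Z_2)$ and $(Z_3,Z_4)$ is uniform. Since $u(1,1)=0$, $f$ is independent of $(Z_3,Z_4)$ and $g$ is independent of $(Z_1,Z_2)$. So the instruments are unentangled, even within each group, and $C(D_i,Z_j)>0$.

Correlations across the two pairs equal $1/10$. The covariance vectors of $f+g$ and $f-g$ with $Z$ are the same multiple of $(1,1,1,1)$ and $(1,1,-1,-1)$. These are eigenvectors of the correlation matrix with eigenvalues $6/5$ and $4/5$. Thus $\tau^2=2/3$, and (4) gives $w_g<0$.

With treatment effects 0 in group $f$ and 1 in group $g$, every LATE is nonnegative while $\rho_{2sls}<0$. Theorem SM2, as stated in Goff (2019), therefore needs a stronger hypothesis, such as independence.

### C.5 Many exchangeable instruments

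Let $J=2n$. With probability $\varepsilon\in(0,1)$ all instruments equal one, and otherwise they are independent fair coins. This distribution is affiliated: Assumption 3 is an equality when $z$ or $z'$ is the top point, and otherwise the extra mass can only raise its left side. The common correlation is $r=\varepsilon/(1+\varepsilon)$, which ranges over $(0,1/2)$, and

$$\kappa=\frac{1+(J-1)r}{1-r}.$$

Take $f=\max_{j\le n}Z_j$ and $g=\max_{j>n}Z_j$. We have $C(f,Z_j)=\Pr(f=0)\,(E[Z_j]-E[Z_j\mid f=0])$. The difference in parentheses is $(1+\varepsilon)/2$ for $j\le n$ and $\varepsilon/2$ for $j>n$. So the covariance vector of $f$ with $Z$ is proportional to $(1,\dots,1,r,\dots,r)$, and that of $g$ is its mirror image. Their sum and difference are eigenvectors of the correlation matrix with eigenvalues $1+(J-1)r$ and $1-r$. Hence

$$\tau=\frac{1+r}{1-r}\cdot\frac1{\sqrt\kappa}.\tag{5}$$

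For $r=1/3$ this gives $\tau^2=8/(J+2)$, and the negative weight in (4) is of order $\sqrt J$.

## D Proofs

### D.1 Proof of Proposition 1

We first record facts that hold under Assumption 3 for any $J$. Write

$$C_k(u,v)=E[C(u,v\mid Z_k)]=C\big(u,\;v-E[v\mid Z_k]\big).$$

This is zero if either argument is a function of $Z_k$. By the rank condition, every value of every instrument has positive probability, and $C_l(Z_k,Z_k)>0$ for $l\ne k$.

The FKG inequality states that if a distribution on a finite product of chains satisfies the inequality in Assumption 3, then any two increasing functions have nonnegative covariance. That hypothesis is preserved by conditioning on $Z_k=x$ or on $Z_k\in\{x-1,x\}$. So for increasing $f$ and $g$,

$$C(f,g)\ge0,\qquad C_k(f,g)\ge0,\qquad E[f\mid Z_k]\text{ is increasing in }Z_k.\tag{6}$$

The third statement is FKG for $f$ and $Z_k$ given $Z_k\in\{x-1,x\}$.

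Define the convex cone

$$\mathcal K=\{u:\ C(u,g)\ge0\text{ for every increasing }g\}.$$

By (6), it contains every increasing function, and it contains $\varphi-E[\varphi\mid Z_k]$ for every increasing $\varphi$. Adding a constant does not affect membership.

Fix an increasing $f$ and put $h=\Pi f$. Since $C(\Pi f,\Pi g)=C(h,g)$, we must show that $h\in\mathcal K$. The residual $f-h$ is orthogonal to all additive functions. These include every function of $Z_k$, and $\varphi-E[\varphi\mid Z_k]$ for every additive $\varphi$. So (6) gives

$$E[h\mid Z_k]=E[f\mid Z_k]\text{ is increasing},\tag{7}$$

$$C_k(h,\varphi)=C_k(f,\varphi)\ge0\quad\text{for every additive increasing }\varphi.\tag{8}$$

**Lemma 1.** *If $h=a(Z_k)+\varphi$ with $\varphi$ increasing, then $h\in\mathcal K$.*

*Proof.* We have $h=E[h\mid Z_k]+(\varphi-E[\varphi\mid Z_k])$. The first term is increasing by (7), so both terms are in $\mathcal K$. □

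**Lemma 2.** *Let $Z_k$ be binary and $l\ne k$. Let $a$ be a function of $Z_l$ such that $C_k(a,\varphi)\ge0$ for every increasing function $\varphi$ of $Z_l$. Then $C(a,Z_k)\ge0$ and $a\in\mathcal K$.*

*Proof.* Put $s=C(a,Z_k)/V(Z_k)$. As $Z_k$ is binary, $E[a\mid Z_k]$ is affine with slope $s$. For increasing $\varphi(Z_l)$, the law of total covariance gives

$$C(a,\varphi)=C_k(a,\varphi)+s\,C(Z_k,\varphi)\ge s\,C(Z_k,\varphi).\tag{9}$$

Apply this to $\varphi_0=E[Z_k\mid Z_l]$, which is increasing by (6). Here $C(a,\varphi_0)=C(a,Z_k)=sV(Z_k)$ and $C(Z_k,\varphi_0)=V(\varphi_0)$. Therefore

$$0\le s\,\big(V(Z_k)-V(\varphi_0)\big)=s\,C_l(Z_k,Z_k),$$

and so $s\ge0$. Now (9) and (6) give $C(a,\varphi)\ge0$ for every increasing $\varphi(Z_l)$. For any increasing $g$ on $\mathcal Z$, it follows that $C(a,g)=C(a,E[g\mid Z_l])\ge0$. □

**Lemma 3.** *Let $j,k,l$ be distinct, with $Z_j$ and $Z_k$ binary. If $\beta_k<0$ and $C_l(\beta_jZ_j+\beta_kZ_k,\,Z_k)\ge0$, then $\beta_jZ_j+\beta_kZ_k\in\mathcal K$.*

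*Proof.* Consider the slopes of $Z_j$ on $Z_k$ with and without controlling for $Z_l$:

$$\sigma=\frac{C_l(Z_j,Z_k)}{C_l(Z_k,Z_k)}\ge0,\qquad b=\frac{C(Z_j,Z_k)}{V(Z_k)}.$$

We first show that $b\ge\sigma$. By the Frisch–Waugh–Lovell theorem, the projection of $Z_j$ on the span of $Z_k$ and all functions of $Z_l$ has the form $\sigma Z_k+a(Z_l)$. For increasing $\varphi(Z_l)$, that span contains $\varphi-E[\varphi\mid Z_k]$, so $C_k(a,\varphi)=C_k(Z_j,\varphi)\ge0$. Lemma 2 then yields $b=\sigma+C(a,Z_k)/V(Z_k)\ge\sigma$.

The hypothesis says that $\beta_j\sigma+\beta_k\ge0$. This forces $\beta_j>0$, and hence $\beta_jb+\beta_k\ge0$. Write

$$\beta_jZ_j+\beta_kZ_k=\beta_j(Z_j-bZ_k)+(\beta_jb+\beta_k)Z_k.$$

Since $Z_j-bZ_k$ differs from $Z_j-E[Z_j\mid Z_k]$ by a constant, both terms are in $\mathcal K$. □

The condition $K\le4$ leaves three cases.

**Case 1: at most two instruments.** If $J=1$, then $h=f$. If $J=2$, write $h=a_1(Z_1)+a_2(Z_2)$. Up to a constant, $a_j=a_j^+-a_j^-$, where the increasing functions $a_j^+$ and $a_j^-$ accumulate the positive and negative parts of the increments of $a_j$.

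Let $q=E[a_2^+\mid Z_1]$, which is increasing by (6). By (6) and (7), so is

$$a_1+q=E[h\mid Z_1]+E[a_2^-\mid Z_1]+\text{constant}.$$

At a step where $a_1$ falls, the increment of $q-a_1^-$ equals that of $a_1+q$. At any other step it equals that of $q$. So $q-a_1^-$ is increasing, and

$$a_2^+-a_1^-=\big(a_2^+-E[a_2^+\mid Z_1]\big)+(q-a_1^-)\in\mathcal K.$$

Exchanging the instruments gives $a_1^+-a_2^-\in\mathcal K$. These two functions sum to $h$, up to a constant.

**Case 2: three instruments, with $Z_2$ and $Z_3$ binary.** Write $h=a(Z_1)+\beta_2Z_2+\beta_3Z_3$. If $\beta_2,\beta_3\ge0$, apply Lemma 1. Otherwise, relabel so that $\beta_3<0$. By (8),

$$C_1(\beta_2Z_2+\beta_3Z_3,\,Z_3)=C_1(h,Z_3)\ge0,$$

so $\beta_2Z_2+\beta_3Z_3\in\mathcal K$ by Lemma 3. For increasing $\varphi(Z_1)$, (6) and (8) give

$$C_2(a,\varphi)=C_2(h,\varphi)-\beta_3\,C_2(Z_3,\varphi)\ge0,$$

so $a\in\mathcal K$ by Lemma 2. Hence $h\in\mathcal K$.

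**Case 3: four binary instruments.** Write $h=\beta_0+\sum_j\beta_jZ_j$. If at most one slope is negative, apply Lemma 1. Otherwise, relabel so that $\beta_3,\beta_4<0$. By (6) and (8),

$$\begin{aligned}
C_2(\beta_1Z_1+\beta_3Z_3,\,Z_3)&=C_2(h,Z_3)-\beta_4\,C_2(Z_4,Z_3)\ge0,\\
C_1(\beta_2Z_2+\beta_4Z_4,\,Z_4)&=C_1(h,Z_4)-\beta_3\,C_1(Z_3,Z_4)\ge0.
\end{aligned}$$

Lemma 3 puts both $\beta_1Z_1+\beta_3Z_3$ and $\beta_2Z_2+\beta_4Z_4$ in $\mathcal K$. Hence $h\in\mathcal K$. □

### D.2 Proof of Theorem 1

**Part (a).** By Assumption 2, $P$ and each $D_g$ are increasing. Proposition 1 gives $h=\Pi P\in\mathcal K$, so $w_g\ge0$ by (1).

For (2), observe that the linear functional $f\mapsto C(f,h)$ is nonnegative whenever all differences $f(z+e_j)-f(z)$ are nonnegative. By Farkas' lemma, there are numbers $\phi_j(z)\ge0$ such that, for every $f$,

$$C(f,h)=\sum_j\ \sum_{z:\,z_j<m_j-1}\phi_j(z)\,\big(f(z+e_j)-f(z)\big).$$

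Setting $f=T_{jx}$ shows that

$$\sum_{z:\,z_j=x-1}\phi_j(z)=C(T_{jx},h)=C(D_i,T_{jx}).$$

Draw $W_{jx}$ from $\{z:z_j=x-1\}$ with probabilities proportional to $\phi_j(z)$, or arbitrarily if this sum is zero. Setting $f=D_g$ now gives

$$C(D_g,h)=\sum_{j,x}C(D_i,T_{jx})\,\Pr\big(D_g(W_{jx}+e_j)>D_g(W_{jx})\big).$$

Multiplying by $p_g\Delta_g$ and summing over $g$,

$$C(Y_i,h)=\sum_{j,x}C(D_i,T_{jx})\,E\big[(Y_i(1)-Y_i(0))\,\mathbb 1(\mathcal C_{jx})\big].$$

Multiplying by $p_g$ instead gives $C(D_i,h)=\sum_{j,x}C(D_i,T_{jx})\Pr(\mathcal C_{jx})$. The ratio is (2).

**Part (b).** We begin with three grids, each with five indicators, labeled as in Table 3.

| $(m_1,\dots,m_J)$ | $T_1$ | $T_2$ | $T_3$ | $T_4$ | $T_5$ |
|---|---|---|---|---|---|
| (2,2,2,2,2) | $Z_1$ | $Z_2$ | $Z_3$ | $Z_4$ | $Z_5$ |
| (3,2,2,2) | $\mathbb 1(Z_1\ge1)$ | $Z_2$ | $\mathbb 1(Z_1\ge2)$ | $Z_3$ | $Z_4$ |
| (3,3,2) | $\mathbb 1(Z_1\ge1)$ | $\mathbb 1(Z_2\ge1)$ | $\mathbb 1(Z_1\ge2)$ | $\mathbb 1(Z_2\ge2)$ | $Z_3$ |

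Table 3: The minimal grids with $K=5$.

Each grid contains all eleven points of Section C.1, and the selection functions $f$ and $g$ there are increasing on it. With $A$ and $B$ as in that section and $0<\eta<1$, let

$$\mu_\eta(z)\propto2^A\,\eta^{B(2-A)}.$$

This has full support. Up to a constant, its logarithm is $A\log2+(AB-2B)\log(1/\eta)$. That is a sum of functions of one instrument and of positive multiples of products of indicators of two different instruments. Each term is supermodular, so $\mu_\eta$ is affiliated.

As $\eta\to0$, $\mu_\eta$ tends to the distribution of Section C.1. Its covariance matrix is nonsingular, so the first-stage slopes and the weights converge too. By (3), the eager group has negative weight for small $\eta$. Give reluctant units a treatment effect of one, and eager units a sufficiently large positive effect. Then $\rho_{2sls}<0$.

Now take any grid with $K\ge5$. Either $J\ge5$, or $J=4$ with some $m_j\ge3$, or $J=3$ with at least two $m_j\ge3$. After reordering, it is therefore obtained from a row of Table 3 by adding instruments and values. Add instruments that are uniform and independent of everything else. Add values by splitting an instrument's top value uniformly at random, independently of everything else. Let selection depend only on the original values.

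The new probability function is $\mu_\eta$ composed with a coordinatewise increasing map, multiplied by positive functions of single coordinates. That map commutes with $\vee$ and $\wedge$, so the new distribution is affiliated, and it has full support. The original residual $P-h$ has mean zero given each new instrument, because it has mean zero given each original one and the added randomness is independent. So the first stage and the weights are unchanged. □

### D.3 Proof of the Corollary to Theorem 1

Let $Z_b$ collect the instruments in block $b$. Functions of different blocks are uncorrelated, so $h=\text{constant}+\sum_bh_b$, where $h_b$ is the additive projection of $E[P\mid Z_b]$ within the block. Independence across blocks makes $E[P\mid Z_b]$ and $E[D_g\mid Z_b]$ increasing. Also $C(D_g,h_b)=C(E[D_g\mid Z_b],h_b)$.

For a block of kind (i), this covariance is nonnegative by Proposition 1. For a block of kind (ii), $E[D_g\mid Z_b]=\text{constant}+sZ_j$ for some $j$ in the block and some $s\ge0$, so the covariance is $s\,C(D_i,Z_j)\ge0$. Sum over blocks and apply (1). □

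### D.4 Proof of Theorem 2

**Part (a).** If all negative slopes belong to instrument $k$, then $h=a(Z_k)+\varphi$ with $\varphi$ increasing. Lemma 1 holds for any $J$, so $h\in\mathcal K$ and $w_g\ge0$. For the second claim, take $\mu_\eta$ from Section D.2 with $\eta$ small. By (3), only two instruments have negative slopes, and one group has negative weight.

**Part (b).** Standardize the indicators, and let $R$ be their correlation matrix, with smallest and largest eigenvalues $\lambda$ and $\Lambda$. Let $c_g$ be the vector of their covariances with $D_g$, which is entrywise nonnegative by (6). Put $c=\sum_gp_gc_g$ and $\pi=R^{-1}c$. Then $w_g=p_gc_g'\pi/c'\pi$, so

$$\sum_g|w_g|\le\frac{\sum_tc_t|\pi_t|}{c'\pi}\le\frac{\|c\|\,\|\pi\|}{c'\pi},$$

where $t$ indexes the indicators.

We bound the last ratio by the standard argument for the Kantorovich inequality. The matrix $(R-\lambda I)(\Lambda I-R)$ is positive semidefinite. Evaluating its quadratic form at $\pi$ gives

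$$(\lambda+\Lambda)\,c'\pi\ge\|c\|^2+\lambda\Lambda\|\pi\|^2\ge2\sqrt{\lambda\Lambda}\,\|c\|\,\|\pi\|.$$

Thus $\sum_g|w_g|\le(1+\kappa)/(2\sqrt\kappa)$. As the weights sum to one, the total negative weight is $(\sum_g|w_g|-1)/2$, and the bound follows.

For sharpness, fix $\kappa>1$ and use Section C.5 with $J$ large and $r=(\kappa-1)/(\kappa+J-1)$. The eigenvalue ratio is then exactly $\kappa$. As $J\to\infty$ we have $r\to0$, so $\tau\to1/\sqrt\kappa$ by (5). By (4), the negative weight tends to $(\sqrt\kappa-1)^2/(4\sqrt\kappa)$. □
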